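# The smoothness needed to estimate an absolute-error scale in variance function additive partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variance function additive partial linear models are fitted from absolute residuals, with the scale identified by $E|\epsilon|=1$. We determine how much smoothness root-$n$ estimation of the log-scale coefficients requires. The covariates are random and bounded, and the additive components lie in a known Hölder ball of exponent $p$. When the error law is restricted only by a second moment bound, the minimax risk for the log-scale intercept has order $n^{-1/2}$ for $p>1/2$, and order $n^{-p}$ up to logarithms for $p\le1/2$. Under a standard projection condition, the same holds for the whole coefficient vector. When the errors have a bounded density, we prove a lower bound of $n^{-2p/(1+p)}$, up to logarithms. For constant scale, bounded errors and a design density bounded above and below, we attain this bound up to logarithms for $p\le1/3$, and the root-$n$ rate for $p>1/3$. Both thresholds exceed the value $1/4$ known for the error variance. We also give an example in which the existing two-step spline estimators are not root-$n$ consistent.

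**AMS subject classifications:** Primary 62G08; secondary 62C20, 62G20.

**Keywords and phrases:** Absolute residuals, heteroscedasticity, mean absolute deviation, minimax lower bound, variance function.

## 1. Introduction

Additive partial linear models can describe the spread of a response as well as its mean. A basic question is how much an unknown, possibly rough mean interferes with estimating the spread.

For spread measured by the variance, this question has a long history (Hall and Carroll, 1989; Wang et al., 2008). With one random covariate and a $p$-Hölder mean, Shen et al. (2020) obtained the minimax rate $n^{-1/2}+n^{-4p/(4p+1)}$ for a constant variance, so the root-$n$ threshold is $p=1/4$. Aronow and Lopatto (2026) and Dobriban et al. (2026) treated multivariate covariates with unknown design densities. Root-$n$ results for other features of the error law, such as those of Akritas and Van Keilegom (2001) and Müller et al. (2004), rely on a smooth error density or a smooth functional.

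Absolute residuals are often preferred to squared ones for their robustness (Davidian and Carroll, 1987; Lian et al., 2015). Fang et al. (2015) used them in the variance function additive partial linear model (VF-APLM). With the exponential link, one observes $n$ independent copies of $(T,Y)$, where $T=(X,Z)$ and

$$
\begin{gathered}
Y=m_0(T)+e^{s_0(T)}\epsilon,\\
m_0(T)=X^{\top}\alpha+\sum_{k=1}^K g_k(Z_k),\qquad s_0(T)=X^{\top}\beta+\sum_{k=1}^K h_k(Z_k).
\end{gathered}\tag{1}
$$

Here $X=(1,X^{*\top})^\top\in\mathbb R^{d+1}$, $Z\in[0,1]^K$ and $\beta=(\beta_0,\beta^{*\top})^\top$. The variables $X^*$, $g_k(Z_k)$ and $h_k(Z_k)$ have mean zero. The error $\epsilon$ is independent of $T$, with $E\epsilon=0$ and $E|\epsilon|=1$. Fang et al. state that their estimators of $\beta$ are root-$n$ asymptotically normal for $p>3/2$, and they assume no density for $\epsilon$.

In this paper we find how far that smoothness can be lowered. The difficulty lies in the intercept $\beta_0$. It sets the level of the fitted scale, and it depends on the error law through a function with a kink at zero. The thresholds are as follows.

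| Error law | Root-$n$ impossible | Root-$n$ attained | Setting of the upper bound |
|---|---|---|---|
| Bounded second moment | $p<1/2$ | $p>1/2$ | Full model (1), bounded covariates |
| Bounded density and support | $p<1/3$ | $p>1/3$ | Constant scale, design density bounded above and below |

Below each threshold, our upper and lower bounds agree up to logarithms. To our knowledge, no minimax rates were previously available for this parameter. The lower bounds are polynomially larger than the known variance rate.

Comparing two mixtures is a standard way to treat nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Our two error laws each put part of their mass near zero, on one of two interlacing lattices. A random mean function conceals which lattice is in use by moving quickly across gaps between the relevant observations. A related loss of phase information occurs in multi-reference alignment (Bandeira et al., 2019), where the shifts are independent. Here they must form a single Hölder function, chosen before the design is drawn.

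Section 2 defines two estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Methods

### 2.1. Function classes

Fix $d\ge0$, $K\ge1$, $L\ge6$ and $0<p\le1$. Smoother components are covered by $p=1$. Let $\mathcal H(L)$ consist of the functions on $[0,1]$ with $|g|\le L$ and $|g(z)-g(z')|\le L|z-z'|^p$. On $x^*\in[-1,1]^d$ define

$$
\mathcal A=\Big\{x^\top a+\sum_{k=1}^K f_k(z_k):\ \max_j|a_j|\le L,\ f_k\in\mathcal H(L)\Big\}.
$$

Its members are bounded by $L_*=(d+1+K)L$. We write $\ell=\log n$, $P$ for expectation over a new observation, and $P_n$ for the average over the sample or subsample in use.

### 2.2. A saddle-point estimator

The mean absolute deviation about the mean is twice the largest of the minimal check-loss risks of Koenker and Bassett (1978). This is a form of a classical identity for the Lorenz curve (Gastwirth, 1972). It suggests estimating $\beta_0$ by the value of an optimization problem. Put

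$$
f_{\lambda,m,s}=\{|Y-m(T)|-\lambda(Y-m(T))\}e^{-s(T)}+s(T)-1 .
$$

For the nonnegative weights $w\in\mathcal W=\{1+f/L_*:f\in\mathcal A\}$, let

$$
\widehat V(w)=\max_{|\lambda|\le1}\ \min_{m,s\in\mathcal A}P_n(wf_{\lambda,m,s}).\tag{2}
$$

Set $\widehat\beta_0=\widehat V(1)$. Let $\widehat\beta^*$ be the slope vector of a function $\widehat s\in\mathcal A$ that minimizes $\sup_{w\in\mathcal W}|P_n(ws)-\widehat V(w)|$.

### 2.3. Aligning the additive components

The second estimator is for constant scale, $Y=m_0(T)+\xi$ with $\xi=e^{\beta_0}\epsilon$. Its principle is that any feature of the error density sharp enough to cause bias can also be used to locate the mean. In Sections 2.3 and 2.4, replace $p$ by $\min(p,1/2)$ and split the data into four nearly equal parts.

Fix a smooth even function $\varphi$ that equals one on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes beyond $2$. Define

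$$
\psi_\delta(x)=\frac1\pi\int_{\mathbb R}\frac{1-\varphi(\delta t)\cos tx}{t^2}\,dt,\qquad \chi=\psi_1-\psi_2 .
$$

Then $|\psi_\delta(x)-|x||\le\delta$ and $\psi_\delta(x)-\psi_{2\delta}(x)=\delta\chi(x/\delta)$.

A *resolution* is a number $\delta_02^{-j}$, $j\ge0$, where $\delta_0=4Le^L$. A *template* at resolution $\delta$ is a function $x\mapsto\int\chi\{(y+x)/\delta\}\,dF(y)$, where $F$ is a law on $[-Le^L,Le^L]$ with density at most $Le^L$.

We use a version of the minimum distance rule of Yatracos (1985). Its inputs are observations of a pair $(T,Y')$ and a finite family $\mathcal Q$ of functions $q(t,x)$, continuous in $x$. For each pair $q',q''\in\mathcal Q$, fix a measurable location $x(t)$ and sign $\varsigma(t)$ such that

$$
\varsigma(t)(q'-q'')(t,x(t))\ge\tfrac12\sup_x|(q'-q'')(t,x)|.
$$

The rule selects the $q\in\mathcal Q$ that minimizes

$$
\Delta(q)=\max_{q',q''}\Big|P_n\,\varsigma(T)\big[\chi\{(Y'+x(T))/\delta\}-q(T,x(T))\big]\Big|.\tag{3}
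$$

Let $\delta_n=n^{-p/(1+p)}$. For each pair of resolutions with $\delta_n\le\rho\le\delta/2$, put $\eta=\ell^{2+1/p}(\delta\rho^{-1/p}/n)^{1/2}$ and carry out three steps.

1. On the first subsample, apply (3) to $Y$ and the functions $\widetilde W(x+\widetilde m(t))$. Here $\widetilde W$ ranges over a minimal $n^{-1}$-net of the templates, and $\widetilde m$ over a minimal $(\rho/\ell)$-net of $\mathcal A$. Both nets are in supremum norm and consist of members of their classes. For the selected pair, let $\widetilde\omega(v)=\|\widetilde W(\cdot+v)-\widetilde W\|_\infty$. Abstain if $\widetilde\omega(\rho)<\eta$.

2. For each $k$, let $\widetilde m_{-k}$ be $\widetilde m$ without its $k$th additive component. Cut $[0,1]$ into $\lceil(\ell/\rho)^{1/p}\rceil$ equal intervals $S$. On the observations of the second subsample with $Z_k\in S$, apply (3) to $Y-\widetilde m_{-k}(T)$ and the functions $\widetilde W(x+v)$, $v\in n^{-1}\mathbb Z\cap[-3L,3L]$. Call the selected shift $\widehat v_{kS}$.

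3. Return functions $\widehat g_k\in\mathcal H(3L)$ such that $\widetilde\omega\{\widehat v_{kS}-\widehat g_k(z)\}\le\widetilde\omega(\rho)/5$ for all $S$ and $z\in S$. Abstain if there are none, or if some interval has no data.

Let $\widehat\rho$ be the smallest $\rho$ for which some pair returns functions, and keep those functions. If every pair abstains, estimate $\beta_0$ by zero.

### 2.4. A bias-corrected estimator

On the third subsample, regress $Y-\sum_k\widehat g_k(Z_k)$ on $X$ by least squares. This gives $\widehat m=X^\top\widehat\alpha+\sum_k\widehat g_k$.

Using all the data, let $\Pi$ be the residual projection matrix for regression on $X$ and on additive step functions with $\lfloor n/(2K)\rfloor$ equal bins per coordinate. Put $\widehat\sigma^2=\mathbf Y^\top\Pi\mathbf Y/\operatorname{tr}\Pi$.

On the fourth subsample, with $\widehat\xi=Y-\widehat m(T)$, compute

$$
\widehat\tau=P_n\psi_{\widehat\rho}(\widehat\xi)-\tfrac12\big(P_n\widehat\xi^{\,2}-\widehat\sigma^2\big)\,P_n\psi''_{\widehat\rho}(\widehat\xi).\tag{4}
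$$

Truncate $\widehat\tau$ to $[e^{-L},e^L]$ and let $\check\beta_0$ be its logarithm. The correction uses an estimate of the error density at zero, as does that of Lambardi di San Miniato (2022) for linear median regression.

## 3. Theoretical Results

We use the following conditions.

**(C1)** $X^*\in[-1,1]^d$, the entries of $\alpha$ and $\beta$ are at most $L$ in absolute value, $g_k,h_k\in\mathcal H(L)$, and $E\epsilon^2\le L^2$.

**(C2)** Let $\widetilde X$ be the residual of $X^*$ after $L^2$ projection onto the additive functions of $Z$. Its coordinates belong to $\mathcal A$, and $E\widetilde X\widetilde X^\top\succeq I/L$.

**(C3)** $s_0\equiv\beta_0$, $|\epsilon|\le L$ and $\operatorname{Cov}(X^*)\succeq I/L$. The law of $T$ has a density between $1/L$ and $L$ with respect to the product of the law of $X$ and Lebesgue measure on $[0,1]^K$.

**(C4$_\kappa$)** $\Pr(x\le\epsilon\le x+t)\le Lt^\kappa$ for all $x$ and all $t>0$.

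Condition (C2) is a quantitative form of the projection and nondegeneracy assumptions of Fang et al. (2015). Condition (C4$_0$) is no restriction, and (C4$_1$) says that the error density is bounded by $L$. Throughout, $n$ is sufficiently large. In the risk bounds, $c$ and $C$ are positive constants depending only on $d,K,L,p,\kappa$.

**Theorem 1.** *Let $0\le\kappa\le1$, and let $\mathcal P_\kappa$ be the set of laws in model (1) satisfying (C1)–(C3) and (C4$_\kappa$). Then*

$$
\inf_{\widehat b}\ \sup_{\mathcal P_\kappa}E|\widehat b-\beta_0|\ \ge\ c\Big\{n^{-1/2}+n^{-\frac{(1+\kappa)p}{1+\kappa p}}(\log n)^{-3-2\kappa}\Big\},
$$

*where the infimum is over all estimators. The bound holds already for a known uniform design, symmetric errors and one nonzero additive component.*

**Theorem 2.** *Let $r_n=n^{-1/2}$ for $p>1/2$, $r_n=n^{-1/2}\log n$ for $p=1/2$, and $r_n=n^{-p}$ for $p<1/2$.*

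*(a) Under (C1), $E|\widehat\beta_0-\beta_0|\le Cr_n$. Under (C1) and (C2), $E\|\widehat\beta-\beta\|\le Cr_n$.*

*(b) Fix a law satisfying (C1) with $p>1/2$ and mean intercept $|\alpha_0|<L$. Suppose that $\epsilon$ has positive mass in both $(-t,0)$ and $(0,t)$ for every $t>0$. With $\mu=\Pr(\epsilon>0)-\Pr(\epsilon<0)$ and $\pi_0=\Pr(\epsilon=0)$,*

$$
\widehat\beta_0-\beta_0=P_n\big(|\epsilon|-1-\mu\epsilon+s_0-\beta_0\big)+\pi_0|P_n\epsilon|+o_p(n^{-1/2}).
$$

**Theorem 3.** *Under (C1), (C3) and (C4$_1$),*

$$
E|\check\beta_0-\beta_0|\le\begin{cases}Cn^{-1/2},&p>1/3,\\ n^{-2p/(1+p)}(\log n)^C,&p\le1/3.\end{cases}
$$

The last result concerns the estimators of Fang et al. (2015). They fit the mean by spline least squares and form absolute residuals $\widehat R$. Their initial log-scale fit $s_1$ is a local minimizer of $P_n(\widehat R-e^s)^2$ over splines. Repeating both fits with weights $e^{-2s_1}$ gives $s_2$. When $d=0$, their intercept estimates are $P_ns_1$ and $P_ns_2$.

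**Theorem 4.** *Let $d=0$, $K=1$, let $Z$ be uniform, and let $Y=\epsilon$ equal $-2,0,2$ with probabilities $1/4,1/2,1/4$, so that $\beta_0=0$. Use splines of fixed degree with $J_n$ equally spaced knots, where $J_n\to\infty$ and $J_n=o(n^{1/4})$. If $\|s_1\|_2+\|s_2\|_2=o_p(n^{-1/4})$, then for some $c>0$,*

$$
\liminf_n\Pr\{P_ns_j\ge c(J_n/n)^{1/2}\}>0,\qquad j=1,2.
$$

*For $j=1$, only the condition on $s_1$ is needed.*

**Remark 1.** Theorems 1 and 2 give the minimax exponent $\min(p,1/2)$ under (C1). Theorems 1 and 3 give the exponent $\min\{2p/(1+p),1/2\}$ under (C1), (C3) and (C4$_1$).

**Remark 2.** Under (C1) and (C3), the variance is estimable at rate $n^{-1/2}+n^{-2p}$; see (A.12). Thus for $1/4\le p<1/3$, the standard deviation is root-$n$ estimable but the mean absolute deviation is not, even with a bounded error density.

**Remark 3.** The law in Theorem 4 satisfies the assumptions of Fang et al., and the rates asserted in their Theorems 2 and 4 imply our hypothesis on $s_1$ and $s_2$. Those two theorems therefore need an additional condition on the error law. Their display (A.9) fails when there is an atom at zero. The example says nothing against their conclusions for errors with a smooth density.

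**Remark 4.** The limit in Theorem 2(b) is normal when $\pi_0=0$. For constant scale, the expansion agrees with that of the logarithm of the sample mean absolute deviation in a model without covariates (Segers, 2014).

## 4. Discussion

Without regularity of the error law, the smoothness $3/2$ used for VF-APLMs can be lowered to any value above $1/2$, and to no value below it. The obstruction comes from the normalization $E|\epsilon|=1$, so Theorem 1 gives no lower bound for the slopes alone.

Several questions remain open. We have not determined the logarithmic factors, nor whether the exact root-$n$ rate holds at the two thresholds. The lower bound for bounded densities applies to the full model, but we match it only under (C3). We have no matching upper bound for $0<\kappa<1$. Finally, both estimators use $p$ and $L$, and we make no claim about their computational cost or finite-sample performance.

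## Appendix

### A.1. Proof of Theorem 1

Take $X^*$ and $Z$ independent and uniform on their cubes, and let $Y=g(Z_1)+\xi$. Then $\beta_0=\log E|\xi|$, and the design conditions hold. The mean of $g$ is absorbed into $\alpha_0$.

For the term $n^{-1/2}$, take $g=0$ and mix the uniform laws on $[-1,1]$ and $[-2,2]$, with weight $1/2$ or $1/2+n^{-1/2}$. The two laws have chi-squared divergence $O(1/n)$, and their intercepts differ by at least $cn^{-1/2}$. The two-point bound applies.

For the other term, put

$$
\delta=n^{-p/(1+\kappa p)},\quad a=\delta/\ell^2,\quad q=a^\kappa/2,\quad M=\lceil4\ell\rceil,\quad J=\lfloor nq/M\rfloor .
$$

Let $r$ be the smallest odd integer at least $2\ell$. Let $R=C_1M$, where the even integer $C_1$ is a large absolute constant.

*The error laws.* For $\theta\in\{0,1\}$, let $Q_\theta$ be the law of $aN$, where $N\sim\mathrm{Bin}(R,1/2)-R/2$ is conditioned to have parity $\theta$. Define $Q^{(r)}_\theta$ in the same way with $rR$ trials. Let $b$ have density $r\cos^2(\pi rx/2)$ on $[-1/r,1/r]$. Under hypothesis $\theta$, the law of $\xi$ is

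$$
F_\theta=(1-q)\,\big(U[-2,2]*b^{*r}\big)+q\,\big(U[-a/2,a/2]*Q_\theta^{(r)}\big),
$$

where $U$ denotes a uniform law. We call the two components the bulk and the spike.

These laws are symmetric, with $|\xi|\le3$ and $1/2\le E|\xi|\le2$. An interval of length $t$ has mass at most $\min(1,t/4)+q\min(1,t/a)\le 3t^\kappa/2$. Hence $\epsilon=\xi/E|\xi|$ satisfies all the required conditions.

**Lemma 1.** *The intercepts under $F_0$ and $F_1$ differ by at least $c\delta^{1+\kappa}\ell^{-3-2\kappa}$.*

*Proof of Lemma 1.* Let $\nu=rR/2$, $p_k=\binom{2\nu}{\nu+k}4^{-\nu}$ and $c_\nu=\binom{2\nu}{\nu}4^{-\nu}$. We have

$$
|k|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos kt}{1-\cos t}\,dt,\qquad \sum_k(-1)^kp_k\cos kt=\sin^{2\nu}(t/2).
$$

It follows that $\sum_k(-1)^k|k|p_k=-c_{\nu-1}/2$. So the first absolute moment of $Q_1^{(r)}$ exceeds that of $Q_0^{(r)}$ by $ac_{\nu-1}$.

Adding the uniform variable changes these moments only through the atom of $Q_0^{(r)}$ at zero, which contributes $2c_\nu\cdot a/4$. The difference between the values of $E|\xi|$ is therefore $qa(c_{\nu-1}-c_\nu/2)\ge cqa/\ell$. □

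*The prior on the mean.* Let $I_j=[(j-1)/J,j/J]$ for $j\in\mathbb Z$, and divide each $I_j$ into $M$ equal cells. The ramp of an interval is the function that is zero to its left, one to its right, and linear on it. Let $u_j$ be the ramp of $I_j$, and $v_{jl}$ the ramp of its $l$th cell. Under both hypotheses take

$$
g=a\sum_j\Big\{\gamma_j(u_j-u_{j+1})+\sum_{l=1}^M\gamma_{jl}(v_{jl}-u_j)\Big\}.
$$

The coefficients are independent. Each $\gamma_j$ is a sum of $r$ independent uniform variables on $\{0,\dots,M-1\}$, and $\gamma_{jl}\sim\mathrm{Bin}(r,1/2)$.

Every realization has $|g|\le2arM$ and Lipschitz constant at most $3arMJ$. Since $1/J\ge M/(nq)\ge M\delta^{1/p}$, its Hölder constant is at most $4arMJ^p\le CM^{-p}$. Thus both priors are supported on $\mathcal P_\kappa$.

**Lemma 2.** *The total variation distance between the two marginal laws of the sample tends to zero.*

*Proof of Lemma 2.* Reveal whether each error comes from the bulk or the spike, and condition on these labels and on the covariates. Their joint law does not depend on $\theta$. We may omit the uniform summands of the errors, because adding them cannot increase total variation.

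*Step 1: clusters.* With probability tending to one, every $I_j$ contains at most $4M$ spike observations, at most $4M/q$ observations in all, and a cell with no spike observation. The first two statements follow from Chernoff's bound. For the third, a cell in $[0,1]$ is free of spike observations with probability tending to $e^{-1}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so all $M$ cells are occupied with probability at most $(2/3)^M\le n^{-3/2}$.

Work on this event. Choose a spike-free cell in each $I_j$ and denote its ramp by $v_j$. Let $\mathcal C_j$ index the spike observations between the chosen cells of $I_j$ and $I_{j+1}$. The sets $\mathcal C_0,\dots,\mathcal C_J$ partition the spike observations, and $|\mathcal C_j|\le8M$.

*Step 2: factorization.* Products of signed measures on $\mathbb R^n$ will mean convolutions, and $\|\cdot\|$ is the total mass of the variation. This norm is submultiplicative. A measure on some of the coordinates is placed at zero in the others.

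For a function $v$, let $[v]$ be the point mass at $(av(Z_{i1}))_{i\le n}$. Put $\mathsf L_j=[u_j-u_{j+1}]$ and $\mathsf S_j=[v_j-u_j]$. Then

$$
\mathsf L_j\mathsf S_j\mathsf S_{j+1}^{-1}=[v_j-v_{j+1}]=\mathsf T_j\mathsf V_j.\tag{A.1}
$$

Here $\mathsf T_j$ shifts every coordinate in $\mathcal C_j$ by exactly $a$, while $\mathsf V_j$ shifts at most $8M/q$ bulk coordinates by at most $a$.

Let $\mathsf B$ be the product of copies of $b$ on the bulk coordinates, and let $\mathsf U_j=M^{-1}\sum_{i=0}^{M-1}\mathsf L_j^i$. The conditional law of the responses is

$$
\mathsf G^r\prod_{j=0}^J(Q^{(r)}_\theta)^{\otimes\mathcal C_j},\qquad
\mathsf G=\mathsf B\prod_j\mathsf U_j\prod_{j,l}\frac{1+[v_{jl}-u_j]}2.\tag{A.2}
$$

Only finitely many factors differ from the identity. Define

$$
\mathsf E_j=\tfrac12(Q_0^{\otimes\mathcal C_j}+Q_1^{\otimes\mathcal C_j}),\qquad
\mathsf O_j=\tfrac12(Q_0^{\otimes\mathcal C_j}-Q_1^{\otimes\mathcal C_j}).
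$$

On the line, let $z$ be the point mass at $a$ and let $\mathsf P_\pm=\{(2\pm(z+z^{-1}))/4\}^{R/2}$. Then

$$
Q_\theta=\mathsf P_++(-1)^\theta\mathsf P_-,\qquad Q^{(r)}_\theta=\mathsf P_+^r+(-1)^\theta\mathsf P_-^r,\qquad\|\mathsf P_+\mathsf P_-\|\le2^{-R}.
$$

Since $r$ is odd, $\|Q_\theta^{(r)}-Q_\theta^r\|\le2^{r-R}$. Also $Q_0^2-Q_1^2=4\mathsf P_+\mathsf P_-$, which gives $\|\mathsf E_j\mathsf O_j\|\le|\mathcal C_j|2^{-R}$. Expanding $(\mathsf E_j\pm\mathsf O_j)^r$ now yields

$$
\big\|(Q^{(r)}_\theta)^{\otimes\mathcal C_j}-\mathsf E_j^r-(-1)^\theta\mathsf O_j^r\big\|\le|\mathcal C_j|2^{r+1-R}.
$$

Replace the cluster factors in (A.2) by $\mathsf E_j^r$, from left to right. For either $\theta$, the distance from (A.2) to $\mathsf G^r\prod_j\mathsf E_j^r$ is at most

$$
n2^{r+1-R}+\sum_{j=0}^J\Big\|\mathsf G\,\mathsf O_j\prod_{i<j}\mathsf E_i\Big\|^r.\tag{A.3}
$$

It suffices to bound each norm in (A.3) by $e^{-1}$.

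*Step 3: cancellation.* If $p_k$ and $p'_k$ are the $\mathrm{Bin}(N,1/2)$ and $\mathrm{Bin}(N+1,1/2)$ probabilities, then $p_k+p_{k-1}=2p_k'$ and $p_k-p_{k-1}=2p_k'(N+1-2k)/(N+1)$. Consequently

$$
\sum_k(\sqrt{p_k}-\sqrt{p_{k-1}})^2\le\frac2{N+1},\qquad \frac12\sum_k|p_k-p_{k-1}|\le\frac1{\sqrt{N+1}}.\tag{A.4}
$$

The squared Hellinger distance between $zQ_\theta$ and $Q_{1-\theta}$ is thus at most $4/R$. This quantity is subadditive over independent coordinates, so

$$
\|(1-\mathsf T_i)\mathsf E_i\|\le12\sqrt{M/R},\qquad\|(1+\mathsf T_i)\mathsf O_i\|\le12\sqrt{M/R}.
$$

Likewise, $\|(\sqrt b)'\|_2=\pi r/2$ gives $\|(1-\mathsf V_i)\mathsf B\|\le Cra\sqrt{M/q}=o(1)$. Finally, $\|(1-\mathsf L_i)\mathsf U_i\|\le2/M$.

Fix $j$ and put $\mathsf N=\mathsf B\,\mathsf U_j\mathsf O_j\prod_{i<j}\mathsf U_i\mathsf E_i$. By (A.1), with $\vartheta=12C_1^{-1/2}+o(1)$,

$$
\|(\mathsf S_{i+1}-\mathsf S_i)\mathsf N\|\le\vartheta\quad(i<j),\qquad\|(\mathsf S_{j+1}+\mathsf S_j)\mathsf N\|\le\vartheta .
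$$

For $i<0$ these bounds are trivial, since $\mathsf S_i=\mathsf S_{i+1}=1$.

The measure inside the $j$th norm in (A.3) is a probability measure times $\mathsf N\prod_{i=j-63}^{j+1}(1+\mathsf S_i)/2$. In the last product, replace $\mathsf S_i$ by $\mathsf S_j$ for $i<j$, and replace $\mathsf S_{j+1}$ by $-\mathsf S_j$. The total cost is at most $64^2\vartheta$. By (A.4), the norm is therefore at most

$$
64^2\vartheta+\Big\|\Big(\frac{1+\mathsf S_j}2\Big)^{64}\frac{1-\mathsf S_j}2\Big\|\le64^2\vartheta+\frac18 .
$$

This is below $e^{-1}$ for large $C_1$, so (A.3) tends to zero. □

The intercept is constant on the support of each prior. Lemmas 1 and 2, with the two-point bound applied to the mixtures, prove Theorem 1. □

### A.2. Proof of Theorem 2

Define $\mu$ and $\pi_0$ as in part (b). Let $\Lambda=[\mu-\pi_0,\mu+\pi_0]\subset[-1,1]$ and $D_\lambda(u)=E|\epsilon+u|-\lambda u$. The set $\Lambda$ is the subdifferential of $u\mapsto E|\epsilon+u|$ at zero, so $D_\lambda\ge1$ for $\lambda\in\Lambda$. Moreover,

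$$
E(f_{\lambda,m,s}\mid T)-s_0=e^{s_0-s}D_\lambda\{(m_0-m)e^{-s_0}\}+s-s_0-1.\tag{A.5}
$$

For $\lambda\in\Lambda$ the right side is nonnegative. For every $\lambda$ it vanishes at $(m_0,s_0)$. Hence the population version of (2) equals $P(ws_0)$ for every $w\in\mathcal W$. For $w=1$ this is $\beta_0$.

The class $\mathcal A$ has supremum-norm entropy at most $Ct^{-1/p}$ at radius $t\le 1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The function $wf_{\lambda,m,s}$ is bounded by $C(1+|Y|)$, and it is Lipschitz in $(w,\lambda,m,s)$ with the same constant. Since $EY^2\le C$, symmetrization and Dudley's truncated entropy bound (Wainwright, 2019, Theorem 5.22) give

$$
E\sup_{w,\lambda,m,s}|(P_n-P)wf_{\lambda,m,s}|\le C\inf_{0<v<1}\Big\{v+n^{-1/2}\int_v^1t^{-1/(2p)}dt\Big\}\le Cr_n .
$$

The same bound holds for the class $\{ws\}$. Thus $E\sup_w|\widehat V(w)-P(ws_0)|\le Cr_n$, which proves the claim for $\widehat\beta_0$.

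Comparing $\widehat s$ with the competitor $s_0$ gives $E\sup_w|Pw(\widehat s-s_0)|\le Cr_n$. Under (C2), the weights $1$ and $1+\widetilde X_j/L_*$ belong to $\mathcal W$, and

$$
P\widetilde X(\widehat s-s_0)=E(\widetilde X\widetilde X^\top)(\widehat\beta^*-\beta^*).
$$

This completes (a).

For (b), first let $\lambda\notin\Lambda$. Then $D_\lambda$ has a negative directional derivative at zero, so a small constant shift of $m_0$ makes the mean of (A.5) negative. This shift stays in $\mathcal A$. By continuity in $\lambda$ and uniform convergence, a maximizer $\widehat\lambda$ in (2) for $w=1$ satisfies $\operatorname{dist}(\widehat\lambda,\Lambda)=o_p(1)$. Since $f_{\lambda,m_0,s_0}=|\epsilon|-\lambda\epsilon+s_0-1$,

$$
\widehat\beta_0\le P_nf_{\widehat\lambda,m_0,s_0}\le\max_{\lambda\in\Lambda}P_nf_{\lambda,m_0,s_0}+o_p(n^{-1/2}).
$$

For the reverse inequality, fix an endpoint $\lambda$ of $\Lambda$. The support condition gives $D_\lambda(u)>1$ for $u\ne0$. By (A.5), every population minimizer equals $(m_0,s_0)$ almost surely. Compactness of $\mathcal A$ then implies that the empirical minimizers converge to $(m_0,s_0)$ in $L^2(P)$, in probability.

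The corresponding losses also converge in $L^2(P)$, because $E(Y^2\mid T)$ is bounded. For $p>1/2$ the loss class has a finite bracketing integral, so its empirical process is asymptotically equicontinuous. Hence

$$
\min_{m,s}P_nf_{\lambda,m,s}\ge P_nf_{\lambda,m_0,s_0}-o_p(n^{-1/2}).
$$

Taking the maximum over the two endpoints proves (b). □

### A.3. Proof of Theorem 3

The Hölder balls are nested, so assume $p\le1/2$. Let $W_\delta(x)=E\chi\{(\xi+x)/\delta\}$ be the true template, and let $B_\delta=\|W_\delta'\|_\infty$. The function $\chi$ is a Schwartz function. By the density bound, every template is bounded by $C\delta$ and has derivative bounded by $C$.

The Fourier transform of $W_\delta$ is supported in $1/(2\delta)\le|t|\le2/\delta$. Bernstein's inequalities for such functions give

$$
\|W_\delta\|_\infty\le C\delta B_\delta,\qquad\|W_\delta''\|_\infty\le2B_\delta/\delta,\qquad\|W_\delta'''\|_\infty\le4B_\delta/\delta^2.\tag{A.6}
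$$

By Taylor's formula, $\omega(\rho)=\|W_\delta(\cdot+\rho)-W_\delta\|_\infty$ lies between $\rho B_\delta/2$ and $\rho B_\delta$ whenever $0<\rho\le\delta/2$.

**Lemma 3.** *Apply (3) to $N$ independent copies of $(T,Y')$. Suppose that $Y'$ has conditional density at most $C$ and that $|q|\le C\delta$ for $q\in\mathcal Q$. Put $q_0(t,x)=E[\chi\{(Y'+x)/\delta\}\mid T=t]$, $\|q\|_*=E\sup_x|q(T,x)|$ and $D=\ell+\log|\mathcal Q|$. With probability at least $1-n^{-4}$, the selected $\widehat q$ satisfies*

$$
\|\widehat q-q_0\|_*\le5\min_{q\in\mathcal Q}\|q-q_0\|_*+C\{(\delta D/N)^{1/2}+D/N\}.
$$

*Proof of Lemma 3.* There are at most $|\mathcal Q|^3$ averages in (3). Their summands are bounded and have second moments at most $C\delta$. By Bernstein's probability inequality, all of them are within $v=C\{(\delta D/N)^{1/2}+D/N\}$ of their means, with the stated probability. For any $q\in\mathcal Q$, the test attached to the pair $(\widehat q,q)$ then gives

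$$
\tfrac12\|\widehat q-q\|_*\le\Delta(\widehat q)+\Delta(q)+2v\le2\|q-q_0\|_*+4v .
$$

The triangle inequality completes the proof. □

**Lemma 4.** *With probability at least $1-n^{-2}$, the following hold for all pairs $(\rho,\delta)$ in Section 2.3. If functions are returned, each $\widehat g_k-g_k$ has oscillation at most $\rho$. If the procedure abstains, then $\rho B_\delta<4\eta$.*

*Proof of Lemma 4.* Write $W=W_\delta$, $D_0=\ell(\ell/\rho)^{1/p}$ and $\zeta=(\rho B_\delta+\eta)/\ell$. Since $\rho^{-1/p}/n\le\delta_n\le\delta$,

$$
(\delta D_0/n)^{1/2}+D_0/n\le2\zeta.\tag{A.7}
$$

To count templates, cut $[-Le^L,Le^L]$ into $O(1/\delta)$ intervals of length at most $\delta$. On each, expand $y\mapsto\chi\{(y+x)/\delta\}$ to order $\lceil\ell\rceil$. As $\|\chi^{(j)}\|_\infty\le C2^j$, the remainder is at most $n^{-2}$. A template is therefore determined within $1/n$ by $O(\ell/\delta)$ rescaled local moments of $F$, each rounded to precision $n^{-3}$. The template net has log-cardinality $O(\ell^2/\delta)$, and the family in step 1 has log-cardinality $O(D_0)$.

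That family approximates $W(x+m_0(t))$ within $\rho B_\delta/\ell+1/n$. With $u=\widetilde m-m_0$, Lemma 3 and (A.7) give

$$
P\|\widetilde W(\cdot+u(T))-W\|_\infty\le C\zeta.\tag{A.8}
$$

Some translate of $\widetilde W$ is thus within $C\zeta$ of $W$, so $|\widetilde\omega(\rho)-\omega(\rho)|\le C\zeta$. Two consequences follow. If $\rho B_\delta\ge4\eta$, step 1 does not abstain. Whenever it does not abstain, $\zeta\le C\widetilde\omega(\rho)/\ell$. Assume from now on that it does not abstain.

Fix $k$ and write $u=u_k(Z_k)+u_{-k}(T_{-k})$, where $T_{-k}$ omits $Z_k$. By (A.8), (C3) and Fubini's theorem, $u_k$ takes a value $c_k\in[-2L,2L]$ for which

$$
\int\|\widetilde W(\cdot+c_k+u_{-k})-W\|_\infty\le C\zeta .
$$

The integral is over $T_{-k}$ under the product measure in (C3). Up to a factor $L^2$, the same bound holds under the law of $T_{-k}$ given $Z_k\in S$, for every interval $S$.

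In step 2, $q_0(t,x)=W\{x+g_k(z_k)-u_{-k}(t_{-k})\}$. For each fixed $z\in S$, this is within $C\zeta$ of $\widetilde W\{x+g_k(z)+c_k\}$ in the conditional norm $\|\cdot\|_*$, because $g_k$ varies by at most $L\rho/\ell$ on $S$. By Chernoff's bound, each $S$ contains at least $cn\ell/D_0$ observations, except with probability $n^{-4}$. Apply Lemma 3 given the first subsample and the interval memberships, now with $D=O(\ell)$. It gives

$$
\widetilde\omega\{\widehat v_{kS}-g_k(z)-c_k\}\le C\zeta\le\widetilde\omega(\rho)/5,\qquad z\in S.
$$

So $g_k+c_k$ is feasible in step 3, and functions are returned.

Let $w=\widehat g_k-g_k$. Since $\widetilde\omega$ is even and subadditive, $\widetilde\omega\{w(z)-w(z')\}\le4\widetilde\omega(\rho)/5$ for all $z,z'$. Hence $w(z)-w(z')$ never equals $\rho$. As $w$ is continuous, its oscillation is less than $\rho$.

There are $O(\ell^2)$ pairs and $O(n)$ intervals per pair, so a union bound finishes the proof. □

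*Proof of Theorem 3.* The loss is bounded, so events of probability $O(n^{-2})$ can be discarded. Condition on the first two subsamples, on the event of Lemma 4.

*Step 1: the selected resolution.* Since $|\xi|\le\delta_0/4$,

$$
-W_{\delta_0}(0)=\frac1\pi\int\frac{\varphi(t)-\varphi(2t)}{t^2}\,E\cos(t\xi/\delta_0)\,dt\ge c .
$$

By (A.6), $B_{\delta_0}\ge c$. Lemma 4 with $\delta=\delta_0$ shows that $\widehat\rho$ exists and that $\widehat\rho\le\rho_0:=\ell^Cn^{-p/(2p+1)}$.

Put $A(t)=(nt^{1+1/p})^{-1/2}$, so that $A(\delta_n)=1$. We claim that

$$
B_\delta\le\begin{cases}\ell^C\min\{1,A(\delta)\},&\delta<\widehat\rho,\\ \ell^CA(\widehat\rho)(\delta/\widehat\rho)^{1/2},&\delta\ge\widehat\rho.\end{cases}\tag{A.9}
$$

Take $\rho=\min(\delta,\widehat\rho)/2$. If $\rho\ge\delta_n$, the pair $(\rho,\delta)$ abstained, and the claim follows from $B_\delta\le\min(C,4\eta/\rho)$. If $\rho<\delta_n$, it follows from $B_\delta\le C$ alone.

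*Step 2: the bias terms.* Let $\Psi(x)=E\psi_{\widehat\rho}(\xi+x)$. With sums taken over resolutions,

$$
E|\xi|-\Psi(0)=\sum_{\delta<\widehat\rho}\delta W_\delta(0),\qquad
\Psi(x)=E\psi_{2\delta_0}(\xi+x)+\sum_{\delta\ge\widehat\rho}\delta W_\delta(x).
$$

By (A.6), the first sum is at most $C\sum_{\delta<\widehat\rho}\delta^2B_\delta$ in absolute value. Since $\psi_{2\delta_0}'''$ is bounded and $B_{\delta_0}\ge c$, we also have $\|\Psi'''\|_\infty\le C\sum_{\delta\ge\widehat\rho}B_\delta/\delta$. Inserting (A.9) gives

$$
\big|E|\xi|-\Psi(0)\big|+\widehat\rho^{\,3}\|\Psi'''\|_\infty\le b_n:=\ell^C\max_{\delta_n\le t\le\rho_0}t^2A(t).\tag{A.10}
$$

Now $t^2A(t)=n^{-1/2}t^{(3-1/p)/2}$. Thus $b_n=o(n^{-1/2})$ for $p>1/3$, and $b_n=\ell^C\delta_n^2$ for $p\le1/3$. In both cases $b_n\ge\delta_n^2\ge n^{-2p}$.

*Step 3: the auxiliary estimates.* Subtract a constant from $\sum_k(g_k-\widehat g_k)$ to obtain a function $v$ with $|v|\le K\widehat\rho$. On the third subsample,

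$$
u:=m_0-\widehat m=v-X^\top(P_nXX^\top)^{-1}P_nX(v+\xi).
$$

Outside an event of probability $O(n^{-2})$, the inverse is bounded and $\|P_nX\xi\|\le\ell n^{-1/2}\le\delta_n$. The normal equation for the intercept gives $Pu=(P-P_n)u-P_n\xi$. Restricted to the good event, therefore,

$$
\|u\|_\infty\le C\widehat\rho,\qquad E|Pu|\le Cn^{-1/2}.\tag{A.11}
$$

Next, $\operatorname{tr}\Pi\ge n/3$, and approximation by step functions gives $\|\Pi\mathbf m_0\|^2\le Cn^{1-2p}$. Given the design, $\boldsymbol\xi^\top\Pi\boldsymbol\xi$ has mean $E\xi^2\operatorname{tr}\Pi$ and variance $O(n)$. The cross term has mean zero and variance $O(n)$. Hence, unconditionally,

$$
\{E(\widehat\sigma^2-E\xi^2)^2\}^{1/2}\le C(n^{-1/2}+n^{-2p}).\tag{A.12}
$$

*Step 4: conclusion.* On the fourth subsample, $\widehat\xi=\xi+u(T)$. The three averages in (4) have conditional means

$$
\begin{aligned}
P\psi_{\widehat\rho}(\widehat\xi)&=\Psi(0)+\Psi'(0)Pu+\tfrac12\Psi''(0)Pu^2+O(\widehat\rho^{\,3}\|\Psi'''\|_\infty),\\
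P\widehat\xi^{\,2}&=E\xi^2+Pu^2,\\
P\psi''_{\widehat\rho}(\widehat\xi)&=\Psi''(0)+O(\widehat\rho\,\|\Psi'''\|_\infty).
\end{aligned}
$$

Here $\psi_\rho''(x)=\rho^{-1}\psi_1''(x/\rho)$, and $\psi_1''$ is a Schwartz function. So $\|\psi_\rho'\|_\infty\le C$, and the first two averages have variance $O(1/n)$. By the density bound, the third average has bounded mean and variance $O\{1/(n\widehat\rho)\}$. Its second moment is therefore bounded, and its standard deviation times $Pu^2$ is $O(n^{-1/2})$.

The terms $\frac12\Psi''(0)Pu^2$ cancel in (4). By (A.10)–(A.12) and the Cauchy–Schwarz inequality, the mean absolute error of $\widehat\tau$ on the good events is at most $C(n^{-1/2}+b_n)$. The logarithm is Lipschitz on the truncation interval, which proves the theorem. □

### A.4. Proof of Theorem 4

Write $J=J_n$. Let $\mathbf b(z)$ be an $L^2$-orthonormal basis of the spline space. Splines with equally spaced knots satisfy $\|s\|_\infty\le C\sqrt J\|s\|_2$, so $\|\mathbf b(z)\|^2\le CJ$. Second moment bounds in Frobenius norm give

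$$
\|P_n\mathbf b\mathbf b^\top-I\|+\|P_n\epsilon\,\mathbf b\mathbf b^\top\|=O_p(J/\sqrt n).\tag{A.13}
$$

With probability tending to one, the hat matrix $H$ therefore has $\operatorname{tr}H\asymp J$ and $\max_iH_{ii}\le CJ/n$. The fitted values $u=H\boldsymbol\epsilon$ satisfy $P_n\epsilon u=P_nu^2$, and this quantity has conditional mean $2\operatorname{tr}H/n$ given the design. Also

$$
|\epsilon_i-u_i|\ge|\epsilon_i|-\epsilon_iu_i/2+1(\epsilon_i=0)|u_i|.
$$

Thus $P_n\widehat R\ge1+\Xi-O_p(n^{-1/2})$, where $\Xi=P_n\{1(\epsilon=0)|u|\}$.

Given the design and $\epsilon_i=0$, the variable $u_i$ has mean zero, variance $2(H_{ii}-H_{ii}^2)$ and kurtosis at most three. By Hölder's inequality, its mean absolute value is at least $c\sqrt{H_{ii}}\ge cH_{ii}\sqrt{n/J}$. So $\Xi$ has conditional mean at least $c\sqrt{J/n}$. Since $\Xi^2\le P_nu^2$, the Paley–Zygmund inequality yields

$$
\liminf_n\Pr\{P_n\widehat R-1\ge c\sqrt{J/n}\}>0.\tag{A.14}
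$$

By hypothesis and (A.13), $\|s_1\|_\infty=o_p(1)$ and $P_ns_1^2=o_p(n^{-1/2})$. Moreover $\max_i\widehat R_i=O_p(1)$. Stationarity of $s_1$ in the direction $1-s_1$ reads

$$
P_n(\widehat R-e^{s_1})e^{s_1}(1-s_1)=0 .
$$

As $e^x(1-x)=1+O(x^2)$, we obtain $P_ns_1=P_n\widehat R-1+o_p(n^{-1/2})$. Together with (A.14), this proves the case $j=1$.

For $j=2$, let $w=e^{-2s_1}$. Then $P_nw\mathbf b\mathbf b^\top=I+o_p(1)$ in operator norm, and $\|P_n\epsilon\mathbf b\|=O_p(\sqrt{J/n})$. By (A.13),

$$
\|P_n(w-1)\epsilon\mathbf b\|\le2\|P_n\epsilon\,\mathbf b\mathbf b^\top\|\,\|s_1\|_2+C\sqrt J\,P_ns_1^2=o_p(\sqrt{J/n}).
$$

Weighting thus changes the fitted mean by $o_p(\sqrt{J/n})$ in empirical norm, and (A.14) holds for the updated residuals. Stationarity of $s_2$ in the direction $1-s_2+2s_1$ completes the proof as before. □
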